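\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}_+}

\title{A monotone family of $p$-step formulations\\ of nearly optimal size for vehicle routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vehicle flow and set partitioning formulations of the capacitated vehicle routing problem are the two ends of the family of $p$-step formulations. With $n$ customers, the $p$-th member of this family has on the order of $n^{p+1}$ variables, and its linear programming bound can decrease when $p$ grows. In this paper, we give a family with the same two ends whose bounds are monotone in $p$ and whose $p$-th member dominates the $k$-step formulation for every $k\le p$. For fixed $p$ and vehicle capacity $Q$, it has only $O(n^2\min\{Q,n^{\lceil p/2\rceil-1\}}\log n)$ variables and constraints. We also prove that, for all $n$ and $Q$, this size is optimal in the worst case up to a polylogarithmic factor, among all linear relaxations that attain the $p$-step bound for every cost vector. The proof uses no complexity assumption. Hence, the exponent of $n$ needed to reach the $p$-step bound is exactly $\lceil p/2\rceil+1$.
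\end{abstract}

\section{Introduction}

Exact methods for the capacitated vehicle routing problem (CVRP) depend on a compromise between the size of a formulation and the quality of its linear relaxation. The vehicle flow (VF) formulation has one variable per arc and gives a poor bound. The set partitioning (SP) formulation has one variable per route and gives a much better one.

Munari, Dollevoet and Spliet \cite{mds} connected the two by the $p$-step formulations, whose variables are paths with $p$ arcs. Let $\tilde z_p$ denote the resulting bound on an instance with $n$ customers. They proved that $\tilde z_1$ is the VF bound, that $\tilde z_{n+1}$ is the SP bound, and that
\[
\tilde z_1\le\tilde z_k\le\tilde z_p\le\tilde z_{n+1}\qquad\text{whenever $k$ divides $p$.}
\]
They also showed that the middle inequality can fail whenever $k<p$ does not divide $p$. In a later article \cite{dms}, the same authors attach a load to each path and obtain the corresponding comparisons. They prove there that no compact formulation is strongest unless $\mathrm{P}=\mathrm{NP}$, and they propose to look for the strongest formulation whose size is a polynomial of a given degree $d$. For $d\ge3$, their best formulations are $p$-step formulations. As there are up to $\Theta(n^{p+1})$ paths, degree $d$ allows $p=d-1$.

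In this paper, we improve this interpolation in both strength and size, and we show that the size cannot be reduced much further. Define
\[
\sigma_p(n,Q)=n^2\min\{Q,\;n^{\lceil p/2\rceil-1}\},
\]
where $Q$ is the vehicle capacity. Theorem~\ref{thm:upper} gives formulations of size $2^{O(p)}\sigma_p(n,Q)\log n$ whose bounds $\hat z_p$ are nondecreasing from the VF bound to the SP bound, and satisfy $\hat z_p\ge\tilde z_k$ for all $k\le p$. Theorem~\ref{thm:lower}, which takes most of the work, shows that for fixed $p$ every linear relaxation that attains $\tilde z_p$ for all nonnegative arc costs needs $\sigma_p(n,Q)/(\log n)^{O(1)}$ inequalities in the worst case. So, up to logarithmic factors, degree $d$ reaches the $p$-step bound if and only if $p\le2d-2$. The lower bound also holds for the model with loads of \cite{dms}, for which we reach $p=2d-3$.

Formulations with partial paths go back to Petersen and Jepsen \cite{pj}. Our construction combines three known ideas. The first is to write a dynamic program as a network flow \cite{mrc}; several such networks, with dominance arcs, are attached to one VF model in \cite{yarkony}. The second is color coding \cite{ayz}, which Kaibel, Pashkovich and Theis \cite{kpt} used to obtain small extended formulations for short cycles. The third is the meet-in-the-middle principle for knapsack constraints \cite{hs,ci}.

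Lower bounds on the size of formulations start from the work of Yannakakis \cite{yan}. Superpolynomial bounds are known for the traveling salesman and knapsack polytopes \cite{fmptw,pvv,bi}, and a nearly tight polynomial bound was recently obtained for spanning trees \cite{pp}. We use the hyperplane separation method, in the form presented in \cite{roth}, with a test function modeled on the one of Grigoriev for parity constraints \cite{gri}. The idea of splitting a rectangle into parts on which a few coordinates are fixed and the others look random comes from \cite{clrs,glmwz,kmr}. Those general theorems lose a constant factor in the exponent. The new ingredient here is a construction, based on a generic linear code and random node potentials, for which the splitting loses only a polylogarithmic factor.

Section~\ref{sec:review} recalls the $p$-step formulations. Section~\ref{sec:family} presents the new family and compares the bounds. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:adv} discusses the benefits and limits of the results, and Section~\ref{sec:concl} concludes.

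\section{The $p$-step formulations}\label{sec:review}

The customers are $\mathcal C=\{1,\dots,n\}$, with $n\ge2$ and integer demands $1\le q_i\le Q$. The depot is represented by nodes $0$ and $n+1$, both with demand zero, and $\mathcal N=\mathcal C\cup\{0,n+1\}$. The arc set $\mathcal E$ consists of the arcs between distinct customers, from $0$ to a customer, and from a customer to $n+1$. Arcs have arbitrary costs $c_{ij}\ge0$. For a path $s$, let $q(s)$ be the total demand of its nodes and $\chi^s$ the incidence vector of its arcs. A route is an elementary path $s$ from $0$ to $n+1$ with $q(s)\le Q$. A solution is a set of at most $K$ routes that visits each customer once.

\subsection{Two versions of the model}

A \emph{$p$-step} is an elementary path $s$ with $q(s)\le Q$ that either has exactly $p$ arcs, or starts at $0$ and has between $1$ and $p$ arcs. Let $\mathcal S_p$ be the set of $p$-steps, for $1\le p\le n+1$. The bound $\tilde z_p$ of \cite{mds} is the minimum of $c^Tx$ subject to
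\begin{align}
&\sum_j x_{ij}=\sum_j x_{ji}=1\quad(i\in\mathcal C),\qquad \sum_jx_{0j}\le K,\label{eq:deg}\\
&x=\sum_{s\in\mathcal S_p}\lambda_s\chi^s,\qquad\lambda\ge0,\label{eq:cone}\\
&\varphi_j\ge\varphi_i+q_jx_{ij}-Q(1-x_{ij})\quad((i,j)\in\mathcal E),\qquad q_i\le\varphi_i\le Q\quad(i\in\mathcal C).\label{eq:mtz}
\end{align}
Eliminating $x$ gives the model as written in \cite{mds}. In particular, \eqref{eq:deg} and \eqref{eq:cone} imply that the steps starting at a customer have the same total value of $\lambda$ as those ending there. We denote by $P_p$ the polytope of all $x$ that satisfy \eqref{eq:deg} and \eqref{eq:cone} for some $\lambda$.

In the \emph{model with loads}, which follows \cite{dms}, a column is a pair $(s,d)$. The integer $0\le d\le Q-q(s)$ is the demand served before $s$. We set $\lambda_s=\sum_d\lambda_{sd}$ with $\lambda_{sd}\ge0$, and replace \eqref{eq:mtz} by
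\begin{equation}\label{eq:load}
\sum_{(s,d):\ s\text{ starts at }i}(d+q_i)\lambda_{sd}\ \ge\sum_{(s,d):\ s\text{ ends at }i}(d+q(s))\lambda_{sd},\qquad i\in\mathcal C.
\end{equation}
Since the coefficients are affine in $d$, the values $d=0$ and $d=Q-q(s)$ suffice in the linear relaxation.

\subsection{Size and strength of a relaxation}

Fix $n$, $Q$, $K$ and the demands. A \emph{linear relaxation} is a system of linear equations and inequalities, in $x$ and any auxiliary variables, such that the arc vector of every solution extends to a feasible point. The system may depend on the fixed data in any way, but the costs enter only through the objective $c^Tx$. Its \emph{size} is the number of inequalities, including sign constraints. We call it \emph{$p$-strong} if, for every $c\ge0$, its optimal value is at least $\min\{c^Tx:x\in P_p\}$. A relaxation that dominates either version of the $p$-step formulation is $p$-strong.

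\section{A monotone family of smaller formulations}\label{sec:family}

We replace the list of $p$-steps by a network. Colors keep the paths elementary. The load is counted upwards from $0$ in the first half of a path and downwards from $Q$ in the second half, so that few load values are needed.

By \cite{ayz,nss}, there is a family $\mathcal F$ of $2^{O(p)}\log n$ maps $f:\mathcal N\to\{0,\dots,p\}$ such that every set of at most $p+1$ nodes is mapped injectively by some $f\in\mathcal F$. Given a finite set $D$ of nonnegative integers, let
\[
\Lambda_{ij}=\big((q_i+D)\cup(Q-q_j-D)\big)\cap[q_i,\,Q-q_j],\qquad(i,j)\in\mathcal E.
\]
The network $G_p(D)$ has a \emph{travel arc}
\[
(f,T,i,\ell)\longrightarrow(f,\,T\cup\{f(j)\},\,j,\,\ell+q_j)
\]
for every $(i,j)\in\mathcal E$, $\ell\in\Lambda_{ij}$, $f\in\mathcal F$ and $T\subseteq\{0,\dots,p\}$ with $f(i)\in T$ and $f(j)\notin T$. The ends of these arcs are the \emph{states}, and $\ell$ is the \emph{load} of state $(f,T,i,\ell)$. Among the states with the same $(f,T,i)$, a \emph{slack arc} leads from each state to the one with the next larger load. A source is joined to all states with $|T|=1$ or $i=0$. All states with $|T|=p+1$ are joined to a sink. The network is acyclic and has $2^{O(p)}n^2|D|\log n$ arcs.

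\begin{proposition}\label{prop:network}
\begin{enumerate}
\item[(a)] The travel arcs of any source--sink path in $G_p(D)$ trace a $p$-step $s=(v_0,\dots,v_k)$. The loads $\ell^-$ and $\ell^+$ of its first and last states satisfy $\ell^-\ge q_{v_0}$ and $\ell^--q_{v_0}+q(s)\le\ell^+\le Q$.
\item[(b)] A $p$-step $s=(v_0,\dots,v_k)$ is traced by a source--sink path if there is an integer $t$ such that, for $0\le e<k$,
\[
\sum_{i<e}q_{v_i}\in D\ \text{ when }e\le t,\qquad\sum_{i>e+1}q_{v_i}\in D\ \text{ when }e>t.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The nodes traced have distinct colors. Each travel arc adds one color, so there are exactly $p$ of them, or between $1$ and $p$ if $v_0=0$. A state at node $i$ has load in $[q_i,Q]$. A travel arc into $j$ adds $q_j$ to the load, and slack arcs only increase it. This gives the inequalities, which imply $q(s)\le Q$.

(b) Take $f$ injective on $s$ and start with $T=\{0,\dots,p\}\setminus f(\{v_1,\dots,v_k\})$. Leave $v_e$ with load $\sum_{i\le e}q_{v_i}$ if $e\le t$, and with load $Q-\sum_{i>e}q_{v_i}$ if $e>t$. These loads belong to $\Lambda_{v_ev_{e+1}}$. Consecutive travel arcs share a state, except where the rule changes. There the load rises by $Q-q(s)\ge0$, which slack arcs allow.
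\end{proof}

\subsection{Comparison of the bounds}

Let $D_g$ be the set of sums of at most $g$ demands that do not exceed $Q$, including the empty sum. Then $|D_g|\le\min\{Q+1,(n+1)^g\}$.

The \emph{bidirectional $p$-step formulation} minimizes $c^Tx$ over binary $x$, subject to \eqref{eq:deg}, \eqref{eq:mtz} and the following constraints. For each $k=1,\dots,p$ there is a nonnegative source--sink flow in $G_k(D_{\lceil k/2\rceil-1})$ whose total on the travel arcs that trace $(i,j)$ equals $x_{ij}$, for all $(i,j)\in\mathcal E$. Let $\hat z_p$ be the value of its linear relaxation.

\begin{theorem}\label{thm:upper}
The bidirectional $p$-step formulation is valid for the CVRP and has $2^{O(p)}\sigma_p(n,Q)\log n$ variables and constraints. Moreover,
\[
\tilde z_1=\hat z_1\le\hat z_2\le\dots\le\hat z_{n+1}=\tilde z_{n+1}
\qquad\text{and}\qquad\hat z_p\ge\max_{k\le p}\tilde z_k.
\]
\end{theorem}

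\begin{proof}
The size follows by adding the sizes of the networks. Let $g=\lceil k/2\rceil-1$. Every $k$-step satisfies Proposition~\ref{prop:network}(b) with $D=D_g$ and $t=g$: the first sum has at most $g$ terms, and the second has at most $k-2-g\le g$. Thus the source--sink paths of the $k$-th network trace exactly the $k$-steps. By flow decomposition, $\hat z_p$ is the minimum of $c^Tx$ subject to \eqref{eq:mtz} and $x\in P_1\cap\dots\cap P_p$. This proves the inequalities and $\hat z_1=\tilde z_1$.

As observed in \cite{mds}, a route can be cut into $k$-steps for any $k$, starting from its end. Hence no solution is excluded, and the formulation is valid because it contains the VF constraints. Finally, all $(n+1)$-steps start at $0$, so those used by a point of $P_{n+1}$ end at $n+1$ and are routes. Cutting them shows that $P_{n+1}\subseteq P_k$ for all $k$. Therefore $\hat z_{n+1}=\tilde z_{n+1}$.
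\end{proof}

For every $p\ge3$ there are instances with $\tilde z_{p-1}>\tilde z_p$ \cite[Proposition 3.5]{mds}. On these instances, $\hat z_p>\tilde z_p$.

\subsection{The model with loads}

Constraints \eqref{eq:load} need the demand of the whole step to be known at one of its ends. For odd $p$, this does not change the order of the size.

\begin{proposition}\label{prop:loads}
For $p\ge2$, the set of arc vectors $x$ feasible for the linear relaxation of the model with loads is the projection of a system with $2^{O(p)}n^2\min\{Q,n^{\lfloor p/2\rfloor}\}\log n$ variables and constraints.
\end{proposition}

\begin{proof}
We give one system for each term of the minimum. In both, we keep \eqref{eq:deg} and let $x$ be the total flow on travel arcs.

First take $G_p(\{0,\dots,Q\})$, and write \eqref{eq:load} with $\ell^-$ and $\ell^+$ in place of $d+q_i$ and $d+q(s)$. This is linear in the flows on source and sink arcs. Every column $(s,d)$ is represented, with the same coefficients, by a path without slack arcs. Conversely, by Proposition~\ref{prop:network}(a), a path gives a column with $d=\ell^--q_{v_0}$ and $d+q(s)\le\ell^+$, so \eqref{eq:load} is preserved.

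Now let $g=\lfloor p/2\rfloor-1$, so that $p\le2g+3$. For each $v\in\mathcal N$ take two copies of $G_p(D_g\cup(q_v+D_g))$.

In the first copy, keep only the sink arcs at node $v$, and let a path stand for the column $(s,0)$. Every $p$-step ending at $v$ is traced, by Proposition~\ref{prop:network}(b) with $t=g$. Indeed, the second sum there is empty or consists of $q_v$ and at most $g$ other terms. The coefficient at the first node is determined by the source arc. The coefficient at $v$ is $q_v$ plus the demands of the tails of the travel arcs.

In the second copy, keep only the source arcs at node $v$, and let a path stand for $(s,Q-q(s))$. Every $p$-step starting at $v$ is traced, now with $t=g+1$. The coefficient at the last node is $Q$. The coefficient at $v$ is $Q$ minus the demands of the heads of the travel arcs.

In all copies, the coefficient of a path in each constraint \eqref{eq:load} is thus a sum of contributions of its arcs. So \eqref{eq:load} is linear in the flows, and flow decomposition gives the claim. The size is $2^{O(p)}n^{g+3}\log n$.
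\end{proof}

Imposing these systems for $k=2,\dots,p$ on a common vector $x$, together with the model with loads for $k=1$, again gives a monotone family.

\section{A lower bound for all formulations}\label{sec:lower}

The nonnegative rank $\rk(S)$ of a matrix $S$ is the least number of nonnegative rank-one matrices that add up to $S$. We use the following observation of Yannakakis \cite{yan}. Suppose that the rows of $S$ correspond to inequalities in $x$ that are valid for a linear relaxation, the columns correspond to solutions, and the entries are the slacks. Then
\begin{equation}\label{eq:yan}
\text{the size of the relaxation is at least }\rk(S)-1.
\end{equation}
Indeed, fix a feasible extension of each solution. By Farkas' lemma, each row of $S$ is a nonnegative combination of the constant $1$ and the slacks of the inequalities of the system at these points.

We define a matrix $S$, show that it is such a slack matrix for every $p$-strong relaxation of a certain instance, and then bound its nonnegative rank. Until Theorem~\ref{thm:lower}, we fix $p\ge3$ and put
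\[
h=\lceil p/2\rceil,\quad m=2h-1,\quad\delta=1-\cos\frac{2\pi}{3m},\quad R=\Big\lceil\frac{2m}{\delta}\Big\rceil,\quad\varepsilon=\frac{\delta}{8m},\quad\eta=\frac{\varepsilon}{R^m}.
\]
All implied constants in this section depend only on $p$.

\subsection{A matrix defined by a linear code}

Let $N>2R$ be a prime and $\F=\Z/N\Z$.

\begin{proposition}\label{prop:code}
There is $N_0=N_0(p)>2R$ such that, for $N\ge N_0$, there are $H_1,\dots,H_{2h}\in\F^{h-1}$ with the following property. Choose at most $2h-2$ indices $i$ and give each a slope $\tau_i\in\{-R,\dots,R\}\cup\{\infty\}$, using no slope more than $h-1$ times. Then the vectors $(H_i,\tau_iH_i)$, read as $(0,H_i)$ if $\tau_i=\infty$, are linearly independent.
\end{proposition}

\begin{proof}
Fix the indices and slopes. List the indices so that equal slopes are consecutive, and assign the $h-1$ unit vectors cyclically as values of $H_i$. Each unit vector is used at most twice, and never twice with the same slope. For this assignment the vectors are independent. So some maximal minor is a nonzero polynomial of degree at most $2h-2$ in the entries of the $H_i$. By the Schwartz--Zippel lemma, it vanishes at a random point with probability at most $(2h-2)/N$. There are at most $(2R+3)^{2h}$ choices of indices and slopes, and a union bound finishes the proof.
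\end{proof}

Fix such vectors and let $\Gamma=\{\gamma\in\F^{2h}:\sum_i\gamma_iH_i=0\}$. Any $h-1$ of the $H_i$ form a basis. Consequently, any $h+1$ coordinates of a uniform $\gamma\in\Gamma$ are independent and uniform, and so are any $h-1$ coordinates of a uniform $u\in\Gamma^\perp$.

Let $W\ge1$ be an integer and $M=NW$. A \emph{label} is one of the $M$ elements of $\F\times\{1,\dots,W\}$. The columns of $S$ are the sequences of labels $v=(v_1,\dots,v_{2h})$ whose first components form a vector $\gamma\in\Gamma$. The rows are the tuples $\xi=(u,\rho_2,\dots,\rho_m)$, where $u\in\Gamma^\perp$ and each \emph{potential} $\rho_j$ is an arbitrary map from labels to $\F$. With the conventions $\rho_1(v_1)=(N-1)/2$ and $\rho_{2h}(v_{2h})=-u_{2h}\gamma_{2h}$, define
\[
\zeta_e=u_e\gamma_e+\rho_e(v_e)-\rho_{e+1}(v_{e+1})\in\F,\qquad e=1,\dots,m.
\]
For a given row, $\zeta_e$ depends only on $v_e$ and $v_{e+1}$. Let $\kappa(y)=1-\cos(2\pi y/N)$ and
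\[
S(\xi,v)=\sum_{e=1}^m\kappa(\zeta_e)-\delta.
\]
Since $u\cdot\gamma=0$, we have $\sum_e\zeta_e=(N-1)/2$. Hence some $\zeta_e/N$ is at distance at least $1/(3m)$ from the integers, and $0\le S\le2m$.

\subsection{The routing instance}

\begin{proposition}\label{prop:instance}
There is a constant $C=C(p)\ge1$ such that, if $n\ge CM$ and $Q\ge CN^{h-1}$, then for $K=n$ and suitable demands every $p$-strong relaxation has size at least $\rk(S)-1$.
\end{proposition}

\begin{proof}
\emph{Customers.} We arrange customers in layers $1,\dots,2p$ and first give them integer weights $w$. Each of the layers $2,\dots,2h$ has one \emph{code customer} per label. Layer $1$ has one code customer per label and per vector $b\in\{1,\dots,2h\}^{h-1}$.

Consider a code customer in layer $i$ whose label has first component $\gamma_i$. Its digit vector is $\gamma_iH_i$, written with entries in $\{0,\dots,N-1\}$, plus $Nb$ if $i=1$. Let $X=(4hN)^{h-1}$. The weight of the customer is $2X$ plus the integer that has these digits in base $4hN$, so it lies in $[2X,3X)$. Let $T$ be $4hX$ plus the integer whose $h-1$ digits all equal $2hN$.

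No carry occurs when digit vectors from distinct layers are added. Therefore $2h$ code customers, one per layer, have total weight $T$ only if $\gamma\in\Gamma$. Conversely, if $\gamma\in\Gamma$, the digit sums without $Nb$ are multiples of $N$ below $2hN$, and exactly one choice of $b$ gives weight $T$.

Each of the layers $1,\dots,2h-1$ also has $M-1$ \emph{guards} of weight $T-3X$. A guard and one code customer weigh less than $T$, whereas a guard and two code customers weigh more than $T$. We add \emph{fillers} of weight $0$ until every layer has
\[
K_0=(2h)^{h-1}M+(2h-1)(M-1)
\]
customers. A customer of weight $w$ gets demand $2pw+1$, increased by $Q-2p(T+1)$ in layer $1$. The remaining $n-2pK_0$ customers are \emph{extra} and have demand $Q$. All this is possible when $C$ is large enough. A path that visits one customer in each of the layers $1,\dots,k$, with $1\le k\le2p$, respects the capacity if and only if its weight is at most $T$.

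The \emph{admissible} arcs are the arcs from $0$ to layer $1$, those from layer $2p$ to $n+1$, the depot arcs of extra customers, and all arcs from one layer to the next except those from a filler to a code customer.

\emph{Solutions.} A column $v$ defines a solution $x^v$ on admissible arcs. One route starts with the $2h$ code customers of total weight $T$ given by $v$. Each of the other $K_0-1$ code customers gets its own route, on which a guard precedes it unless it is in layer $1$. Fillers complete these routes to one customer per layer. Extra customers are served alone.

\emph{Inequalities.} A row $\xi$ defines a vector $c^\xi$ that is zero except on admissible arcs between code customers. If $(i,j)$ is such an arc, from layer $e$ to layer $e+1$, let
\[
c^\xi_{ij}=\kappa(\zeta_e)-\delta w_j+\delta(T-w_i)\one_{\{e=1\}}-\delta\one_{\{e=m\}},
\]
where $\zeta_e$ is computed from the labels of $i$ and $j$. Then $(c^\xi)^Tx^v=S(\xi,v)$.

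We claim that $(c^\xi)^Tx\ge0$ for every $x\in P_p$ supported on admissible arcs. Consider the steps with $\lambda_s>0$ in \eqref{eq:cone}. A step that starts in layer $i$ ends in layer $i+p$, where $n+1$ counts as layer $2p+1$. So no step starts in layers $p+2,\dots,2p$, and hence none ends there. It follows that none starts in layers $2,\dots,p$, and hence none ends there either. In particular, a step from $0$ into the layers stops in layer $1$. As $2h\le p+1$, the arcs between code customers are therefore covered only by steps $s$ from layer $1$ to layer $p+1$. These have weight $w(s)\le T$.

If such a step has at most one code customer, then $(c^\xi)^T\chi^s=0$. Otherwise it has no guard. By admissibility, it then consists of code customers in layers $1,\dots,k$, for some $k\ge2$, followed by fillers. Thus
\[
(c^\xi)^T\chi^s=\sum_{e<k}\kappa(\zeta_e)+\delta\big(T-w(s)\big)-\delta\one_{\{k=2h\}}.
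\]
This is nonnegative if $k<2h$ or $w(s)\le T-1$. In the remaining case it is an entry of $S$. The claim follows.

Since $P_p$ has finitely many vertices, we can give the inadmissible arcs a cost so large that $(c^\xi)^Tx\ge0$ holds on all of $P_p$. Next, add a constant $\tau$ to every arc that leaves a customer, so as to obtain a vector $c\ge0$. Then $c^Tx\ge n\tau$ holds on $P_p$, and hence on every $p$-strong relaxation. Its slack at $x^v$ is $S(\xi,v)$, and \eqref{eq:yan} applies.
\end{proof}

\subsection{The nonnegative rank}

Choose a row $\xi$ and a column $v$ independently and uniformly, and denote the probability measure by $\mu$. Put $\omega(y)=\exp(2\pi\mathrm{i}y/N)$ and
\[
\Delta=M^{-2}N^{-(h-1)}.
\]
Notice that $\log(1/\Delta)=O(\log M)$. For $t\in\Z^m$, with the convention $t_{2h}=t_m$, we have
\begin{equation}\label{eq:phase}
t\cdot\zeta=t_1\frac{N-1}2+\sum_{i=1}^{2h}t_iu_i\gamma_i+\sum_{j=2}^m(t_j-t_{j-1})\rho_j(v_j).
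\end{equation}
A position $j\in\{2,\dots,m\}$ is a \emph{jump} of $t$ if $t_j\ne t_{j-1}$. Let $V(t)$ be the union of the sets $\{e,e+1\}$ over all $e\le m$ with $t_e\ne0$. It contains all jumps and all $i\le2h$ with $t_i\ne0$. We call $t$ \emph{short} if $|V(t)|\le h$. A short vector has at most $h-1$ nonzero entries among $t_1,\dots,t_m$, and a nonzero short vector has a jump.

Let $F(t)=\prod_{e=1}^m\max\{0,1-|t_e|/R\}$. For $\mathcal T\subseteq\Z^m$, put
\[
F(\mathcal T)=\sum_{t\in\mathcal T}F(t),\qquad\psi_{\mathcal T}=\sum_{t\in\mathcal T}F(t)\,\omega(t\cdot\zeta).
\]
Only vectors with all $|t_e|<R$ contribute, and we restrict attention to them when estimating single terms. The number of ways to write $t=a-a'$ with $a,a'\in\{1,\dots,R\}^m$ is $R^mF(t)$. Hence $F(\Z^m)=R^m$. Also, if $\mathcal T$ is a subgroup of $\Z^m$, then
\begin{equation}\label{eq:positive}
\psi_{\mathcal T}=R^{-m}\sum_{\mathcal A\in\Z^m/\mathcal T}\ \Big|\sum_{a\in\mathcal A\cap\{1,\dots,R\}^m}\omega(a\cdot\zeta)\Big|^2\ge0.
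\end{equation}

Our test function $\psi$ is $\psi_{\mathcal T}$ for the set of all short vectors. It is real, because this set is symmetric. We show that $\psi+\varepsilon$ has negative correlation with $S$, but is almost nonnegative on average over every rectangle.

\begin{proposition}\label{prop:negative}
We have $\E[(\psi+\varepsilon)S]\le-\delta/4$.
\end{proposition}

\begin{proof}
If $t$ has entries in $[-R,R]$ and a jump at $j$, then averaging over $\rho_j$ in \eqref{eq:phase} gives $\E\,\omega(t\cdot\zeta)=0$. Thus $\E\psi=1$. Subtracting the $e$-th unit vector from a short vector leaves at most $h<m$ nonzero entries, so the result is zero or has a jump. The unit vector itself is short. Hence $\E[\psi\,\omega(-\zeta_e)]=1-1/R$ and $\E[\psi\,\kappa(\zeta_e)]=1/R$. It follows that $\E[\psi S]=m/R-\delta\le-\delta/2$, while $\varepsilon S\le\delta/4$.
\end{proof}

For $J\subseteq\{2,\dots,m\}$, let $\mathcal T_J$ be the set of short vectors whose jumps all lie in $J$. The next proposition is the main estimate.

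\begin{proposition}\label{prop:fixed}
Let $A$ be a set of rows and $B$ a nonempty set of columns on which $v_J=(v_j)_{j\in J}$ is constant. Then
\[
\E[\one_{A\times B}\,\psi_{\mathcal T_J}]\ge-\eta F(\mathcal T_J)\,\mu(A\times B)-\Delta(\log M)^{O(1)}.
\]
\end{proposition}

\begin{proof}
If $J=\emptyset$, then $\mathcal T_J=\{0\}$. If $J=\{j\}$, a vector of $\mathcal T_J$ is constant on $\{1,\dots,j-1\}$ and on $\{j,\dots,m\}$, and vanishes on at least one of these sets. If it is nonzero, $|V(t)|$ equals $j$ or $2h+1-j$, according to the side on which it is supported. Exactly one of these two numbers is at most $h$. So $\mathcal T_J$ is a subgroup when $|J|\le1$, and \eqref{eq:positive} applies. If $|J|\ge h+1$, then $\mu(A\times B)\le M^{-(h+1)}\le\Delta$, and it suffices to use $|\psi_{\mathcal T_J}|\le R^m$.

Assume now that $2\le|J|\le h$. Let $r=h+1-|J|$, so that $1\le r\le h-1$, and put
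\[
Z=\big(2+\log_2(1/\Delta)\big)^{2^{2h+1}},\qquad L=(4Z/\eta)^2=(\log M)^{O(1)}.
\]
For the rest of the proof, $\Pr$ and $\E$ are conditioned on the value that $v_J$ takes on $B$. Let $\nu=\Pr(A)\Pr(B)$, so that $\mu(A\times B)=\nu M^{-|J|}$. If $\nu<L^{r+1}N^{-r}$, then $\mu(A\times B)\le L^h\Delta$, because $|J|\ge2$ and $M\ge N$. The bound $|\psi_{\mathcal T_J}|\le R^m$ again suffices. So suppose that $\nu\ge L^{r+1}N^{-r}$. We must show that
\begin{equation}\label{eq:goal}
\E[\one_{A\times B}\,\psi_{\mathcal T_J}]\ge-\eta F(\mathcal T_J)\,\nu.
\end{equation}

\emph{Splitting the rectangle.} Consider all $I\subseteq\{1,\dots,2h\}\setminus J$ with $|I|\le r$. For a row in $A$, let $\alpha_I$ be $\max\{\Pr(A\mid u_I),\Delta\}$, rounded up to an integer power of two. For a column in $B$, define $\beta_I$ in the same way from $\Pr(B\mid\gamma_I)$. Grouping rows and columns by all these values splits $A\times B$ into at most $Z$ rectangles.

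Fix one of them, $A'\times B'$. On it, the $\alpha_I$ and $\beta_I$ are constants in $(0,1]$. For all values of $u_I$ and $\gamma_I$,
\begin{equation}\label{eq:fibers}
\Pr(A'\mid u_I)\le\alpha_I,\qquad\Pr(B'\mid\gamma_I)\le\beta_I.
\end{equation}
From now on, let $I$ be a set that maximizes $\alpha_I\beta_I(L/N)^{|I|}$. Comparison with the empty set gives
\begin{equation}\label{eq:dense}
\alpha_I\beta_I\ge\nu(N/L)^{|I|}\ge LN^{|I|-r}.
\end{equation}
This forces $|I|<r$, that is, $|I\cup J|\le h$. It also shows that $\alpha_I,\beta_I>2\Delta$, so the maxima in their definition are not attained by $\Delta$. Call the event that fixes the values of $u_I$ and $\gamma_I$ a \emph{cell}. On every cell that meets $A'\times B'$, we obtain
\begin{equation}\label{eq:round}
\alpha_I\beta_I\le4\Pr(A\mid u_I)\Pr(B\mid\gamma_I).
\end{equation}

Let $\mathcal T_0$ consist of all $t\in\Z^m$ with jumps in $J$ and $V(t)\subseteq I\cup J$. This is a subgroup contained in $\mathcal T_J$, so $\psi_{\mathcal T_0}\ge0$.

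Now take $t\in\mathcal T_J\setminus\mathcal T_0$ and let $U=\{i\notin I\cup J:t_i\ne0\}$. A position in $V(t)\setminus(I\cup J)$ is not a jump and therefore belongs to $U$, so $U\ne\emptyset$. Since $V(t)$ also contains a jump, which lies in $J$, we have $|U|\le h-1$. By \eqref{eq:phase}, on a cell
\[
\omega(t\cdot\zeta)=\theta(\xi)\,\omega\Big(\sum_{i\in U}t_iu_i\gamma_i\Big),\qquad|\theta|=1,
\]
where $\theta$ does not depend on the column. We claim that
\begin{equation}\label{eq:cell}
\big|\E[\one_{A'\times B'}\,\omega(t\cdot\zeta)\mid u_I,\gamma_I]\big|\le L^{-1/2}\alpha_I\beta_I.
\end{equation}
We use the following consequence of the orthogonality of characters. If $y$ and $y'$ are independent and uniform in $\F^k$, then for all complex functions $a$ and $b$,
\begin{equation}\label{eq:lindsey}
\big|\E[a(y)b(y')\omega(y\cdot y')]\big|\le\big(N^{-k}\,\E|a|^2\,\E|b|^2\big)^{1/2}.
\end{equation}
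In both cases below, $a$ is the conditional expectation of $\one_{A'}\theta$ given $y$, and $b$ is that of $\one_{B'}$ given $y'$, within the cell. By \eqref{eq:fibers}, $\E|a|\le\alpha_I$ and $\E|b|\le\beta_I$.

\emph{Case 1: $|I|+|U|\le r$.} The vectors $y=(t_iu_i)_{i\in U}$ and $y'=\gamma_U$ are uniform on the cell, because $|I\cup U|\le h-1$ and $|I\cup U\cup J|\le h+1$. Applying \eqref{eq:fibers} to $I\cup U$ gives $|a|\le\alpha_{I\cup U}$ and $|b|\le\beta_{I\cup U}$. By \eqref{eq:lindsey} and the choice of $I$, the left side of \eqref{eq:cell} is at most
\[
\big(N^{-|U|}\alpha_{I\cup U}\beta_{I\cup U}\,\alpha_I\beta_I\big)^{1/2}\le L^{-|U|/2}\alpha_I\beta_I.
\]

\emph{Case 2: $|I|+|U|>r$.} On the cell, $\gamma$ is uniform in a coset of $\Gamma_0=\{\gamma\in\Gamma:\gamma_{I\cup J}=0\}$, which has dimension $k=r-|I|$. Write $\gamma=\gamma^0+\sum_{l=1}^ky'_l\gamma^l$ for a basis $\gamma^1,\dots,\gamma^k$ of $\Gamma_0$. Put $y_l=\sum_{i\in U}t_iu_i\gamma^l_i$, and absorb the contribution of $\gamma^0$ into $\theta$.

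We show that $y$ is uniform on the cell. If not, there is a nonzero $\bar\gamma\in\Gamma_0$ such that $(t_i\bar\gamma_i)_i$ is orthogonal to $\{u\in\Gamma^\perp:u_I=0\}$. Then $(t_i\bar\gamma_i)_i$ differs from a vector of $\Gamma$ only on $I$. Together with $\bar\gamma\in\Gamma_0$, this gives scalars $d_i$ with
\[
\sum_{i\notin I\cup J}\bar\gamma_i\,(H_i,t_iH_i)+\sum_{i\in I}d_i\,(0,H_i)=0.
\]
The relation involves $2h-|J|\le2h-2$ indices. The slope $\infty$ occurs $|I|\le h-1$ times, and each nonzero finite slope at most $|U|\le h-1$ times. The slope $0$ occurs
\[
2h-|J|-|I|-|U|<2h-|J|-r=h-1
\]
times. This contradicts Proposition~\ref{prop:code}.

We can therefore apply \eqref{eq:lindsey}, with $|a|,|b|\le1$. The left side of \eqref{eq:cell} is at most $(N^{|I|-r}\alpha_I\beta_I)^{1/2}$, and \eqref{eq:dense} completes the proof of \eqref{eq:cell}.

Finally, we average \eqref{eq:cell} over the cells. Those that miss $A'\times B'$ contribute nothing, and on the others we use \eqref{eq:round}. This yields
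\[
\big|\E[\one_{A'\times B'}\,\omega(t\cdot\zeta)]\big|\le4L^{-1/2}\nu=\eta\nu/Z.
\]
Since $\psi_{\mathcal T_0}\ge0$, we get $\E[\one_{A'\times B'}\psi_{\mathcal T_J}]\ge-\eta F(\mathcal T_J)\nu/Z$. Adding over the at most $Z$ rectangles proves \eqref{eq:goal}.
\end{proof}

The random potentials take care of the vectors that have a jump outside $J$.

\begin{proposition}\label{prop:rank}
We have $\rk(S)\ge M^2N^{h-1}/(\log M)^{O(1)}$.
\end{proposition}

\begin{proof}
We first show that every rectangle satisfies
\begin{equation}\label{eq:rect}
\E[\one_{A\times B}(\psi+\varepsilon)]\ge-\Delta(\log M)^{O(1)}.
\end{equation}
Let $Y=4\eta^{-2}\ln(4/\Delta)=O(\log M)$. We partition $B$ recursively, starting with $J=\emptyset$. As long as some position $j\in\{2,\dots,m\}\setminus J$ carries the same label in more than a fraction $1/Y$ of the remaining columns, we remove those columns and partition them with $J\cup\{j\}$ in place of $J$. What remains at the end, if anything, is a part with associated set $J$. Each call makes at most $1+2hY\ln M$ removals, and the depth is less than $m$. Hence there are $(\log M)^{O(1)}$ parts.

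It thus suffices to prove \eqref{eq:rect} when $v_J$ is constant on $B$ and, for each $j\in\{2,\dots,m\}\setminus J$, every value of $v_j$ has frequency at most $1/Y$ in $B$.

Let $t$ be short with a jump $j\notin J$, and fix all components of $\xi$ except $\rho_j$. By \eqref{eq:phase}, the average of $\omega(t\cdot\zeta)$ over $B$ has the form
\[
\sum_{\text{labels }l}a_l\,\omega\big((t_j-t_{j-1})\rho_j(l)\big).
\]
Here $a_l$ does not depend on $\rho_j$, and $|a_l|$ is at most the frequency of $l$, so $\sum_l|a_l|^2\le1/Y$. The terms are independent and have mean zero. By Hoeffding's inequality for the real and imaginary parts, the modulus of the sum exceeds $\eta$ with probability at most $4\exp(-\eta^2Y/4)=\Delta$. Therefore
\[
\big|\E[\one_{A\times B}\,\omega(t\cdot\zeta)]\big|\le\eta\,\mu(A\times B)+\Delta.
\]
We multiply by $F(t)$, add over these $t$, and use Proposition~\ref{prop:fixed} for the other short vectors. As $\eta F(\Z^m)=\varepsilon$, we obtain \eqref{eq:rect}.

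Now write $S$ as a sum of $\rk(S)$ nonnegative rank-one matrices. Each has entries at most $2m$, so it equals $2m\,a(\xi)b(v)$ for functions $a$ and $b$ with values in $[0,1]$. Such a product $ab$ is a convex combination of indicators of rectangles. Proposition~\ref{prop:negative} and \eqref{eq:rect} give
\[
\delta/4\le2m\,\rk(S)\,\Delta(\log M)^{O(1)},
\]
as required.
\end{proof}

\subsection{The size needed for the $p$-step bound}

\begin{theorem}\label{thm:lower}
For every $p\ge1$ there are constants $a_p,b_p>0$ with the following property. For all integers $n,Q\ge2$ there are demands such that, with $K=n$, every $p$-strong linear relaxation has size at least
\[
a_p\,\frac{n^2\min\{Q,\;n^{\lceil p/2\rceil-1}\}}{(\log n)^{b_p}}.
\]
\end{theorem}

\begin{proof}
First take unit demands. For distinct customers $i$ and $j$, the inequality $x_{ij}\ge0$ is valid for any $p$-strong relaxation. There is also a solution in which $(i,j)$ is the only arc between customers. The resulting slack matrix is an identity matrix, so the size is at least $n(n-1)-1$. This proves the theorem for $p\le2$.

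For $p\ge3$, let $C$ be as in Proposition~\ref{prop:instance} and put $N_1=\min\{n/C,(Q/C)^{1/(h-1)}\}$. If $N_1<2N_0$, then $\min\{Q,n^{h-1}\}$ is bounded by a constant, and the previous argument suffices. Otherwise, Bertrand's postulate gives a prime $N\in[N_1/2,N_1]$. Take $W=\lfloor n/(CN)\rfloor\ge1$. Then $n/(2C)\le M\le n/C$ and $CN^{h-1}\le Q$, while $M^2N^{h-1}=\Omega(\sigma_p(n,Q))$. Propositions~\ref{prop:instance} and~\ref{prop:rank} give the result.
\end{proof}

Together with Theorem~\ref{thm:upper}, this determines how far a polynomial of fixed degree can go along the $p$-step family.

\begin{corollary}\label{cor:degree}
Let $d\ge2$ and $p\ge1$ be fixed integers. Linear relaxations of size $n^{d+o(1)}$ with value at least $\tilde z_p$ on all instances exist if and only if $p\le2d-2$.
\end{corollary}

\begin{proof}
The condition is equivalent to $\lceil p/2\rceil+1\le d$. If it holds, Theorem~\ref{thm:upper} gives size $O(n^d\log n)$. Otherwise, Theorem~\ref{thm:lower} with $Q=n^p$ requires size at least $n^{d+1-o(1)}$.
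\end{proof}

In particular, every family of linear relaxations of size $O(n^d)$ is strictly weaker than the compact $(2d-1)$-step formulation on some instance. For formulations whose constraints do not depend on the costs, this gives the nonexistence of a strongest compact formulation \cite{dms} with an explicit competitor and without assuming $\mathrm P\ne\mathrm{NP}$.

\section{Advantages and disadvantages of the new formulations}\label{sec:adv}

In the bidirectional family, raising $p$ never lowers the bound, and the degree of the size grows at half the previous rate. For example, the $4$-step bound is reached with $O(n^3\log n)$ variables instead of $\Theta(n^5)$. When $Q$ is polynomial in $n$, the formulation stays compact up to $p=O(\log n)$. In this case, a single compact formulation dominates each fixed $p$-step formulation for all large $n$. The arc variables are kept, so cuts and branching rules on arcs can be used without change.

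On the other hand, the colors cost a factor $2^{O(p)}\log n$, which may outweigh the saving on small instances. We have not run computational experiments. The lower bound concerns the number of inequalities, so it does not limit the running time of column generation or cutting plane methods. It also uses arbitrary nonnegative arc costs, as in the model of \cite{mds}. We do not claim it for relaxations that need to be strong only for symmetric or metric costs.

\section{Conclusions}

We have connected the VF and SP formulations by a monotone family that dominates the $p$-step family and lowers the exponent of its size from $p+1$ to $\lceil p/2\rceil+1$. For each fixed $p$, its dependence on both $n$ and $Q$ is optimal up to a polylogarithmic factor.

For the model with loads, Proposition~\ref{prop:loads} and Theorem~\ref{thm:lower} match in the same sense when $p$ is odd, and for even $p$ when $Q\le n^{p/2-1}$. For even $p$ and unrestricted $Q$, they place the exponent of that model between $p/2+1$ and $p/2+2$. Its exact value remains open.

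\end{document}
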